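# A First-Order Server Can Cost Label Privacy in Cascaded Hybrid Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascaded hybrid optimization trains a Vertical Federated Learning (VFL) model with zeroth-order optimization (ZOO) on the clients and first-order optimization (FOO) on the server. It was proposed as a faster method that is as private as using ZOO everywhere. We show that the two methods differ in privacy, and we bound how long the privacy of the cascade can last.

We consider an analytic server with $d_0$ parameters, single-layer tanh clients with pairwise non-parallel inputs, and Gaussian perturbations. A passive, computationally unbounded observer of the exact messages recovers the withheld per-sample gradients in all but $d_0+1$ rounds, for any batch size and number of clients. For one client and a least-squares linear server, with random data and initialization, we find the exact threshold. As the batch size grows, the first $\lfloor d_0/2\rfloor$ rounds reveal nothing about the labels beyond the data distribution. Every later round reveals the labels of its batch, up to one global sign. With a ZOO server and $d_0\ge2$, the labels of the same model stay hidden for every fixed number of rounds. Finally, we construct a logistic model that separates the two methods with batch size one, a polynomial-time attack and logarithmic precision.

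## I. Introduction

Organizations often hold different attributes of the same individuals and cannot pool them. In VFL, each client maps its features to an embedding, and a server that holds the labels predicts from these embeddings. What the clients can learn about the labels depends on what the server sends back.

In FOO-based VFL [3], the server returns the gradient of each sample's loss with respect to the embedding, which is known to expose labels [4]. In ZOO-VFL [2], all parties use random finite differences, and the server returns only two losses per batch. However, the convergence bound then grows with the size of the server.

Wang et al. [1] keep ZOO on the clients and let the server use its exact gradient. Their convergence bound is free of the server dimension $d_0$. They argue that the framework resists existing inference attacks [1, Theorem V.1]. They also state that it is as private as ZOO-VFL, because the server update is local and the messages have the same form. This leads us to ask: *can the security guarantee be extended to all passive attacks, and does the faster server really cost no privacy?*

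The answer depends on the server's private randomness. A first-order server is deterministic once it is initialized. Its initial weights act as a key of $d_0$ real numbers, and the reported losses use this key up. A ZOO server draws a new private direction in every round, which renews the key.

We make the following contributions. The first three concern exact messages, tanh clients and Gaussian perturbations.

- We prove that the cascade with an analytic server withholds its gradients for at most $d_0+1$ rounds. The attacker needs only a countable list containing the server's architecture (Theorem 1).
- For one client and a nondegenerate model, we prove that a ZOO server hides the labels for every fixed horizon in the large-batch limit (Theorem 3).
- For one client and a least-squares linear server, we prove that the cascade has this same secrecy for exactly $\lfloor d_0/2\rfloor$ rounds (Theorem 4).
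- We give a non-asymptotic separation on an explicit logistic model, where the attack is efficient and tolerates rounded messages (Theorem 5).

**Justification of the Threat Scenario:** The defenses invoked in [1] are batch averaging, a hidden server model and a private perturbation direction. Theorem 1 leaves all three in place. Our secrecy results hold even against a client that knows the architecture and all of its own directions.

## II. Related Work

**Label Inference** attacks in VFL typically use transmitted gradients or the trained client model [4]. Jiang et al. [5] enumerate label assignments and compare gradients. For loss feedback, the closest work is by Aggarwal et al. [6], who decode all labels from one exact log-loss value. Their attacker chooses the predictions. Ours chooses nothing, and the predictions come from an unknown model that changes in every round.

**Privacy of ZOO** has been studied mainly through the client's estimator. A later version of the cascade attributes a differential privacy guarantee to its noise [7]. Gupta et al. [8] show that zeroth-order gradient descent is not differentially private in general when its output is released. In our setting the server's iterates are never released. Zhang et al. [9] observe that clients can approximate gradients from scalar feedback, and add calibrated noise to it. The cascade also appears in split learning [10]. We know of no earlier privacy separation between the two server optimizers, and no threshold in terms of $d_0$.

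**Identifiability** supplies our tools. Viewing the weights as a key follows Shannon's unicity distance [11]. Lemma A.1 is a sequential form of Sontag's dimension count [12]. Lemma A.2 is the classical difference argument for ridge functions [13]. Lemma A.3 is a standard fact about induced measures [14]. We include proofs of all three.

## III. Method

### A. Problem Definition

There are $n$ samples and $M$ clients. Client $m$ holds features $x_{i,m}$ and a weight matrix $W$. It outputs $\tanh(Wx_{i,m})$, applied coordinatewise. The server holds labels $y_i$ from a finite set and a parameter $\theta\in\mathbb R^{d_0}$. Its loss is $\ell(\theta,c,y)$, where $c$ concatenates the embeddings. It stores the latest embeddings in a table, which is filled by an initial upload. We use no regularizer.

In round $t=0,\dots,T-1$, client $m_t$ is active on a batch $B_t$ of $b$ distinct samples. The schedule is independent of all other randomness, and we condition on it. Let $W_t$ be the active client's matrix. Let $\ell_{i,t}(\theta,c)$ be the loss of sample $i$ when the active embedding is $c$ and the others are read from the table. Define
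$$f_t(\theta,W)=\frac1b\sum_{i\in B_t}\ell_{i,t}\big(\theta,\tanh(Wx_{i,m_t})\big).$$

The client draws a standard Gaussian matrix $U_t$ and uploads its embeddings at $W_t$ and $W_t+\mu U_t$. The server stores the first set and replies with
$$h_t=f_t(\theta_t,W_t),\qquad \hat h_t=f_t(\theta_t,W_t+\mu U_t).\tag{1}$$
The client then replaces $W_t$ by $W_t-\frac{\eta_1}{\mu}(\hat h_t-h_t)U_t$.

### B. Server Update with FOO or ZOO

The cascade [1] and ZOO-VFL [2] differ only in the server's step:
$$\theta_{t+1}=\theta_t-\eta_0\nabla_\theta f_t(\theta_t,W_t),\tag{FOO}$$
$$\theta_{t+1}=\theta_t-\frac{\eta_0}{\mu}\big[f_t(\theta_t+\mu v_t,W_t)-h_t\big]v_t.\tag{ZOO}$$
Here $v_t$ is a private standard Gaussian vector. Unless stated otherwise, $\eta_0,\eta_1,\mu$ are arbitrary positive constants.

### C. Threat Model

An *eavesdropper* sees the schedule, the uploaded embeddings and the losses $H=(h_t,\hat h_t)_{t<T}$. Colluding clients see at least this much. All our attacks use only this view.

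For secrecy we take $M=1$ and i.i.d. data. We consider an *honest-but-curious client*, which also knows the features and $\omega=(W_0,U_0,U_1,\dots)$. Define the population loss
$$\bar f(\theta,W)=\mathbb E\,\ell(\theta,\tanh(Wx),y).$$
The *population run* is the protocol with $\bar f$ in place of every $f_t$. Its losses $\bar H$ do not involve the training set. We say that *the labels are hidden for $T$ rounds* if, for any choice of batches,
$$\mathbb E\,\big\|\mathrm{Law}(H\mid \text{data},\omega)-\mathrm{Law}(\bar H\mid\omega)\big\|_{\rm TV}\to0\quad\text{as } b\to\infty.\tag{2}$$

Under (2), every attack succeeds with the same probability, up to $o(1)$, on losses simulated without the labels. For example, suppose the labels are fair bits independent of the features. Then no attack decides whether $y_1=y_2$ with probability above $1/2+o(1)$.

### D. Algorithm

Fix a countable list of analytic architectures that contains $\ell$. A *candidate* consists of an architecture $\ell'$ from the list, an initial parameter $\theta'_0$, a step size $\eta'$ and labels $y'$. To *replay* it is to run (FOO) on the recorded embeddings, which gives iterates $\theta'_t$. The candidate is *consistent* if its replay reproduces every difference $\hat h_t-h_t$.

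**Algorithm 1 (Replay attack).**

1. Record the messages of $T$ rounds.
2. Choose a consistent candidate with the fewest server parameters.
3. Output its labels and its functions $\ell'_{i,t}(\theta'_t,\cdot)$.

The true server is consistent, so the chosen candidate has at most $d_0$ server parameters.

## IV. Security Analysis

### A. Theoretical Difficulty

Counting equations and unknowns is not enough. The equations are adaptive and may be redundant, and a wrong labeling changes the whole replayed trajectory. For the exact threshold, both losses of a round must be shown to count, although each round brings only one new direction. For secrecy, the ZOO noise is not additive and is never applied to the messages themselves.

### B. Assumptions

Assumption 1 covers networks built from affine maps, tanh, GELU and softmax attention, with squared or cross-entropy loss. Assumption 2 holds for distinct inputs with a constant coordinate appended. Assumptions 3 and 4 are used only when $M=1$, and Assumption 4 implies Assumption 2 almost surely.

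**Assumption 1 (Analytic Server).** For each $y$, the function $\ell(\cdot,\cdot,y)$ is real-analytic everywhere.

**Assumption 2 (Distinct Features).** Each client's feature vectors are nonzero, and no two are parallel.

**Assumption 3 (Random Initialization).** $\theta_0$ and $W_0$ have fixed densities. They are independent of each other, the data and the directions.

**Assumption 4 (Random Data).** The samples are i.i.d. from a fixed law. The features have a density with bounded support in $\mathbb R^p$, where $p\ge2$.

### C. Theorems

All proofs are in the Appendix.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the server use (FOO). Take any $M$, $b$, $T$ and initialization. With probability one, every consistent candidate with at most $d_0$ server parameters has the following property. In all but at most $d_0+1$ rounds $t$,*
$$\ell'_{i,t}(\theta'_t,\cdot)-\ell_{i,t}(\theta_t,\cdot)\ \text{ is constant for every } i\in B_t.\tag{3}$$

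*Remark.* Differentiating (3) gives the per-sample gradients that FOO-based VFL would send from the same state. For a binary logistic server, this gradient is a negative multiple of $y_i$ times the weights on the active embedding. If those weights are nonzero, it sorts the batch into its two classes, for any $M$.

Call $\theta$ *separating* if $\ell(\theta,\cdot,y)-\ell(\theta,\cdot,y')$ is nonconstant whenever $y\ne y'$. For cross-entropy, this says that no two logits differ by a constant.

**Corollary 2.** *Let $M=1$, let Assumptions 1–3 hold, and let the server use (FOO). Suppose that some $\theta$ is separating and that $\eta_0\|\nabla_\theta^2\ell(0,0,y)\|<1$ for all $y$. Restrict Algorithm 1 to candidates whose iterates are separating. Almost surely, its labels split all but at most $d_0+1$ batches into their true classes. With full batches, $d_0+2$ rounds determine all labels up to renaming the classes.*

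**Theorem 3.** *Let $M=1$ and let Assumptions 1, 3 and 4 hold. Suppose that*
$$\nabla_\theta\bar f(\theta,W)\ \text{and}\ \nabla_\theta\bar f(\theta,\hat W)\ \text{are linearly independent for some }(\theta,W,\hat W).\tag{4}$$
*Then under (ZOO) the labels are hidden for every fixed $T$. The same holds under (FOO) if $\varrho v_t$ is added to each server step, for any fixed $\varrho>0$.*

*Remark.* Condition (4) holds for a linear server with $d_0\ge2$ and squared or logistic loss. Let only row 1 of $W$ and only row 2 of $\hat W$ be nonzero. The two population losses are then strictly convex functions of the first and the second coordinate of $\theta$, respectively.

**Theorem 4.** *Let $M=1$, $y\in\{\pm1\}$ and $\ell(\theta,c,y)=\frac12(\langle\theta,c\rangle-y)^2$ with $c\in\mathbb R^{d_0}$. Let Assumptions 3 and 4 hold, and let the server use (FOO). Put $t_*=\lfloor d_0/2\rfloor$.*

*(a) If $T\le t_*$, the labels are hidden for $T$ rounds.*

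*(b) If $T>t_*$ and $b\ge2$, the following holds almost surely. Suppose a candidate has the true architecture and step size and reproduces both losses in every round. Then its labels on $\bigcup_{t_*\le t<T}B_t$ equal the true labels up to one global sign.*

*Remark.* With large full batches, a single round takes this model from no leakage to complete recovery. Part (a) also shows that the number of rounds in Corollary 2 is optimal up to a factor of about two. By Theorem 3, the ZOO server has no such threshold when $d_0\ge2$.

## V. A Demonstration with Finite Precision

The preceding attacks use exact numbers and exhaustive search. The separation does not depend on either.

Let $x_i=e_i+\gamma e_0\in\mathbb R^{n+1}$ for $i=1,\dots,n$. A single client has one parameter $w$ and outputs $a(w)x_i$, where $a(w)=\frac32+\frac12\tanh w$. The server performs logistic regression, with
$$\ell(\theta,c,y)=\log(1+e^{-y\langle\theta,c\rangle}),\qquad y\in\{\pm1\},\qquad \theta_0\sim\mathcal N(0,I_{n+1}).$$
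Each round uses one independent uniform sample. The protocol is otherwise that of Section III.

**Theorem 5.** *Let $n\ge2$, $0<\delta<1/2$ and $T\ge3\lceil n^2\log(2n/\delta)\rceil$. Set $\gamma^2=\delta/(nT)$.*

*(a) Under (ZOO), the laws of the client's view for any two label vectors are within $\delta$ in total variation.*

*(b) Under (FOO) with $\eta_0\le1$, an eavesdropper who knows the model and $\eta_0$ outputs $y$ or $-y$ with probability at least $1-2\delta$, for every $y$. It uses $O(T)$ elementary operations. It tolerates an absolute error of $c_0\eta_0\delta^5/(nT^5)$ in each number it reads, where $c_0>0$ is universal.*

*Remark.* The attack needs $O(\log(T/(\delta\eta_0)))$ bits per number. It works because a step on sample $j$ moves the margin of sample $i$ in the direction $y_iy_j$. The leak is thus carried by the server's local update.

## VI. Limitations and Discussions

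| Setting | FOO server | ZOO server |
|---|---|---|
| Analytic server | Gradients recovered in all but $d_0+1$ rounds | Labels hidden as $b\to\infty$, under the conditions of Theorem 3 |
| Least squares, $M=1$, $d_0\ge2$ | Labels hidden for exactly $\lfloor d_0/2\rfloor$ rounds | Labels hidden for every fixed $T$ |
| Model of Section V | Labels recovered efficiently | Leakage at most $\delta$ |

Theorems 1 and 4(b) are information-theoretic. They give no bound on running time or precision, so they do not contradict the claim in [1] about existing attacks. Theorem 1 says nothing about runs of at most $d_0+1$ rounds, and it does not cover ReLU, dropout or spherical directions.

Theorems 3 and 4(a) give no rate in $b$ and are not differential privacy guarantees. Theorem 5 is quantitative, but concerns a constructed model that depends on the horizon. The exact threshold for nonlinear servers and an efficient attack near the threshold remain open.

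## VII. Conclusions

Replacing a ZOO server by a FOO server leaves the form of the messages unchanged, but it can change what they reveal. In the models studied here, the server dimension drops out of the convergence bound and instead limits how long the labels stay secret. For the least-squares server, the guarantee of [1] extends to all passive attacks, in the large-batch limit, for exactly $\lfloor d_0/2\rfloor$ rounds. Fresh randomness on the server removes this limit.

## Appendix: Proofs for the Security Analysis

### A. Standard Facts

- **(F1)** An analytic function on $\mathbb R^N$ that is not identically zero vanishes only on a null set.
- **(F2)** Under a $C^1$ map $\mathbb R^N\to\mathbb R^N$ whose Jacobian is invertible almost everywhere, preimages of null sets are null. Such a map therefore preserves the existence of a density.
- **(F3)** The resultant of $D$ quadratic forms in $D$ variables is a polynomial in their coefficients. It vanishes exactly when they have a common zero in $\mathbb C^D\setminus\{0\}$. If the leading forms of $D$ quadratic equations have nonzero resultant, the equations have finitely many solutions [15].

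All iterates and losses are analytic in the initial parameters and the directions. This also holds in the population run, because $\bar f$ integrates an analytic function over a compact set and is therefore analytic.

### B. Lemmas

**Lemma A.1 (Dimension Count).** *For $t<T$, let $\Psi_t(\xi,U_0,\dots,U_t)$ be real-valued and analytic, with $\xi\in\mathbb R^q$. For almost every $(U_0,\dots,U_{T-1})$, every common zero $\xi$ satisfies $\Psi_t(\xi,U_{<t},\cdot)\equiv0$ for all but at most $q$ values of $t$.*

*Proof.* First let $g\not\equiv0$ be analytic on a connected analytic manifold of dimension $r$. In a chart, each zero of $g$ has finite order, so it lies in some set $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$. Hence the zero set is covered by countably many connected analytic manifolds of dimension $r-1$. It is empty if $r=0$.

Fix rounds $t_1<\dots<t_{q+1}$. Let $V_j$ be the set of $\xi$ such that, at each of $t=t_1,\dots,t_j$, the value $\Psi_t$ is zero but $\Psi_t(\xi,U_{<t},\cdot)\not\equiv0$. We claim that $V_j$ is covered by countably many connected analytic manifolds of dimension at most $q-j$. This holds for $V_0=\mathbb R^q$.

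Put $t=t_j$. Fix $U_{<t}$ and such a cover of $V_{j-1}$, and let $N$ be a member of the cover.

- If $\Psi_t(\xi,U_{<t},\cdot)\equiv0$ for all $\xi\in N$, then $N$ misses $V_j$.
- Otherwise choose $\xi_N\in N$ for which this fails. By (F1), $\Psi_t(\xi_N,U_{\le t})\ne0$ for almost every $U_t$. The first paragraph then applies to $\Psi_t(\cdot,U_{\le t})$ on $N$.

This proves the claim for almost every $U_t$, and it ends with $V_{q+1}=\emptyset$. The event $V_{q+1}\ne\emptyset$ is the projection of a locally closed set, so it is Borel. By Fubini's theorem it is null. There are finitely many choices of rounds. ∎

**Lemma A.2 (Separating the Samples).** *Let $x_1,\dots,x_b$ be nonzero and pairwise non-parallel, and let $\varphi_i:\mathbb R^k\to\mathbb R$ be bounded. If $\sum_i\varphi_i(Wx_i)$ is constant in $W$, then each $\varphi_i$ is constant.*

*Proof.* Fix $i$ and $v\in\mathbb R^k$. Choose matrices $V_1,\dots,V_b$ with $V_jx_i=v$ for all $j$, and $V_jx_j=0$ for $j\ne i$. Take successive differences in $W$ with increments $V_1,\dots,V_b$. This removes the constant and every term with $j\ne i$.

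So the $b$-th difference of $\varphi_i$ with increment $v$ vanishes everywhere. For each $z$, the sequence $s\mapsto\varphi_i(z+sv)$ on $\mathbb Z$ is then a bounded polynomial, hence constant. Since $z$ and $v$ are arbitrary, $\varphi_i$ is constant. ∎

**Lemma A.3 (Continuity in Total Variation).** *Let $G_j,G:\mathbb R^N\to\mathbb R^k$ be $C^1$, with $G_j\to G$ in $C^1$ on compact sets. Suppose $\zeta$ has a density and $DG(\zeta)$ is onto almost surely. Then the law of $G_j(\zeta)$ converges to that of $G(\zeta)$ in total variation.*

*Proof.* Around each point where $DG$ is onto, choose a ball $O$, a linear map $\Pi$ and an invertible matrix $A$ such that $\tilde G=(G,\Pi)$ satisfies $\|A^{-1}D\tilde G-I\|\le1/4$ on $O$. Up to an arbitrarily small $L^1$ error, the density of $\zeta$ is a finite sum of nonnegative continuous functions, each compactly supported in such a ball. Taking images does not increase total variation, so it suffices to treat one such function.

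For large $j$, the map $\tilde G_j=(G_j,\Pi)$ satisfies the same bound with $1/2$. It is therefore a diffeomorphism on $O$, with inverse Lipschitz uniformly in $j$. Each $z\in\tilde G(O)$ eventually lies in $\tilde G_j(O)$, and $\tilde G_j^{-1}(z)\to\tilde G^{-1}(z)$.

By change of variables, the image densities $p_j$ converge to $p$ on $\tilde G(O)$, which carries $p$. Their masses are equal, so $\int|p_j-p|=2\int(p-p_j)_+\to0$ by dominated convergence. Now project onto the first $k$ coordinates. ∎

**Lemma A.4 (Secrecy Criterion).** *Let $M=1$ and let Assumptions 1, 3 and 4 hold. Let $\zeta$ collect $\theta_0$ and any private directions of the server. If the differential of $\zeta\mapsto\bar H$ is onto for almost every $(\omega,\zeta)$, then (2) holds.*

*Proof.* View the data as part of one infinite i.i.d. sequence. By the uniform law of large numbers, each of the $T$ functions $f_t$ converges in probability to $\bar f$ in $C^2$ on compact sets. Every subsequence therefore has a further subsequence along which this convergence is almost sure.

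The map $\zeta\mapsto H$ is a finite composition involving only $f_t$ and $\nabla_\theta f_t$. Along that subsequence it converges to $\zeta\mapsto\bar H$ in $C^1$ on compact sets, for every $\omega$. Lemma A.3 and bounded convergence give (2) along the subsequence, and hence along the whole sequence. ∎

### C. Recover the Gradients (Theorem 1 and Corollary 2)

Fix the true initialization, a candidate architecture with $d'\le d_0$ parameters, and labels $y'$. There are countably many choices of the last two. Put $\xi=(\theta_0',\eta')\in\mathbb R^{d'+1}$, and let $f'_t$ be the candidate's batch loss. Define
$$\Phi_t(W)=f'_t(\theta'_t,W)-f_t(\theta_t,W),\qquad \Psi_t=\Phi_t(W_t+\mu U_t)-\Phi_t(W_t).$$

The table, $W_t$, $\theta_t$ and $\theta'_t$ are analytic in $(\xi,U_{<t})$. Consistency means that every $\Psi_t$ is zero. By Lemma A.1, $\Psi_t$ then vanishes identically in $U_t$ in all but $d'+1$ rounds. In those rounds $\Phi_t$ is constant. Apply Lemma A.2 to the bounded functions
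$$\varphi_i(z)=\ell'_{i,t}(\theta'_t,\tanh z)-\ell_{i,t}(\theta_t,\tanh z).$$
This gives (3) on the open cube that is the range of tanh, and hence everywhere by analyticity. Theorem 1 follows. ∎

For Corollary 2, we first show that the true iterates are almost surely separating. Take a separating $\theta^\circ$. For each pair of labels, choose two embeddings at which their loss difference takes different values under $\theta^\circ$. The product of these gaps is an analytic function $\Gamma(\theta)\not\equiv0$, and $\Gamma(\theta)\ne0$ implies that $\theta$ is separating.

When $W_0$ and all $U_s$ are zero, $\theta_t$ arises from $\theta_0$ through the maps $\theta\mapsto\theta-\eta_0\nabla_\theta f_s(\theta,0)$. Their Jacobians are invertible at $0$ by the step-size condition, and hence almost everywhere. By (F2), $\Gamma(\theta_t)$ is not identically zero as a function of $(\theta_0,\omega)$. By (F1), it is almost surely nonzero.

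The true server thus remains an admissible candidate, and Theorem 1 applies to the chosen one. In a round where (3) holds and both iterates are separating, we have $y_i=y_j$ if and only if $y'_i=y'_j$, for all $i,j\in B_t$. Among $d_0+2$ rounds, at least one is of this kind. ∎

### D. Secrecy of the ZOO Server (Theorem 3)

We first examine one ZOO step. Let $g$ be analytic and nonconstant on $\mathbb R^N$, and put $\chi(v)=g(z+\mu v)-g(z)$. The map $v\mapsto\chi(v)v$ has Jacobian determinant
$$\chi^{N-1}\big(\chi+\langle\nabla\chi,v\rangle\big).\tag{5}$$
The second factor multiplies the degree-$r$ Taylor term of $\chi$ by $r+1$. Neither factor is identically zero, so (5) is nonzero almost everywhere.

Next we show by induction that $(\theta_t,W_t)$ has a density in the population run. This holds at $t=0$. Condition (4) implies that neither $\nabla_\theta\bar f$ nor $\nabla_W\bar f$ is identically zero. Hence $\bar f(\cdot,W_t)$ and $\bar f(\theta_t,\cdot)$ are almost surely nonconstant. Given $(\theta_t,W_t)$, the two updates are independent, and each has a density by (5) and (F2). This completes the induction. It also shows that $\partial\theta_{t+1}/\partial v_t$ is almost surely invertible.

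Let $J_t$ be the matrix with rows $\nabla_\theta\bar f(\theta_t,W_t)$ and $\nabla_\theta\bar f(\theta_t,W_t+\mu U_t)$. By (4) and (F1), it almost surely has rank two.

The losses of round $t$ do not depend on $v_t,v_{t+1},\dots$, and $W_t$ does not depend on $v_{t-1}$. So the Jacobian of $\bar H$ in $(\theta_0,v_0,\dots,v_{T-2})$ is block triangular. Its diagonal blocks are $J_0$ and $J_t\,\partial\theta_t/\partial v_{t-1}$ for $t\ge1$. All have full row rank, and Lemma A.4 applies.

For the noisy FOO step, the same proof works with $\partial\theta_{t+1}/\partial v_t=\varrho I$. ∎

### E. The Exact Threshold (Theorem 4)

Write $D=d_0$. List the losses as $o_{2t+1}=h_t$ and $o_{2t+2}=\hat h_t$, extending the run if necessary. We will show that two analytic functions of $(\theta_0,\omega)$ are not identically zero, by evaluating them on a special run.

**1) A triangular run.** Let $\|\cdot\|_t$ be the $L^2$ norm under the empirical law of $B_t$, or under the data law in the population run. Choose a vector $a$ such that, under each of these laws, $\langle a,x\rangle$ is almost surely nonzero and $|\langle a,x\rangle|$ is not constant. For the data law, any $a\ne0$ works. For batches with $b\ge2$, it suffices to avoid the hyperplanes $x_i^\perp$ and $(x_i\pm x_j)^\perp$, $i\ne j$.

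Put $\sigma_s=\tanh(s\langle a,x\rangle)$. Since $\sigma_2/\sigma_1=2/(1+\sigma_1^2)$ is nonconstant, $\sigma_1$ and $\sigma_2$ are linearly independent.

Let row 1 of $W_0$ be $a$. Let rows $2t+2$ and $2t+3$ of $\mu U_t$, where they exist, be $a$ and $2a$. Set all other rows to zero. Then
$$W_{t+1}=W_t+s_t\,\mu U_t,\qquad s_t=-\eta_1(\hat h_t-h_t)/\mu^2,$$
and the rows of $W_t$ beyond $2t+1$ vanish. Hence the server step in round $t$ reads and changes only coordinates $1,\dots,2t+1$.

Split $\{1,\dots,D\}$ into the blocks $\{1\},\{2,3\},\{4,5\},\dots$, with a final singleton if $D$ is even. The losses indexed by a block depend only on the coordinates of $\theta_0$ in that block and earlier ones. For a singleton block, the loss is quadratic in its own coordinate, with a positive leading coefficient. For the block $\{2t+2,2t+3\}$, with coordinates $(\alpha,\beta)$,
$$\hat h_t=\tfrac12\|\rho+\alpha\sigma_1+\beta\sigma_2\|_t^2,\qquad h_{t+1}=\tfrac12\|\rho'+\alpha\sigma_{s_t}+\beta\sigma_{2s_t}\|_{t+1}^2.\tag{6}$$
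Here the residuals $\rho,\rho'$ and the loss $h_t$ depend only on earlier blocks.

As $\|(\alpha,\beta)\|\to\infty$, we have $\hat h_t\to\infty$ and $s_t\to-\infty$. Therefore
$$\sigma_{s_t},\ \sigma_{2s_t}\ \to\ -\operatorname{sgn}\langle a,x\rangle\quad\text{in }L^2.\tag{7}$$

**2) Proof of (a).** In the population run, the Jacobian of $(o_1,\dots,o_D)$ in $\theta_0$ is block triangular. We choose $\theta_0$ block by block so that each diagonal block is invertible. For a singleton, any non-critical point works.

For a pair, consider the ellipse $\hat h_t=R^2$ with $R$ large. It surrounds the origin, its points have norm of order $R$, and $\nabla\hat h_t\ne0$ on it. By (6) and (7), uniformly on the ellipse,
$$h_{t+1}=\tfrac12(\alpha+\beta)^2+o(R^2).$$
This is $o(R^2)$ where $\alpha=-\beta$, and of order $R^2$ where $\alpha=\beta$. So $h_{t+1}$ has a nonzero derivative along the ellipse at some point. At that point the two gradients are independent.

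The Jacobian determinant is thus not identically zero in $(\theta_0,\omega)$. By (F1), it is nonzero almost everywhere. If $2T\le D$, the first $2T$ rows are independent, and Lemma A.4 gives (a).

**3) Finitely many candidates survive.** Return to the actual batches, and fix candidate labels $y'$. Given the recorded embeddings, each replayed iterate is affine in $\xi=\theta'_0$, with a linear part that does not depend on $y'$. Matching $o_1,\dots,o_D$ therefore imposes $D$ quadratic equations on $\xi$. Their leading forms $Q_1,\dots,Q_D$ do not depend on $y'$. The resultant of these forms is analytic in the true $(\theta_0,\omega)$.

Evaluate it on the triangular run. Suppose that $\xi\in\mathbb C^D$ is a common zero of the $Q_j$ and vanishes on all blocks before a given one. If that block is a singleton, its form forces its coordinate to vanish.

If the block is a pair, its two forms reduce, up to a factor $1/2$, to the Gram forms of $(\sigma_1,\sigma_2)$ and $(\sigma_{s_t},\sigma_{2s_t})$. The first is positive at $(1,-1)$. By (7), the second tends to $(\xi_{2t+2}+\xi_{2t+3})^2$, whose zeros are the multiples of $(1,-1)$. By continuity of the resultant, the two forms have no common nonzero root once the true $(\alpha,\beta)$ is large enough.

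Choosing the true blocks large in turn forces $\xi=0$. So the full resultant is not identically zero, and it is almost surely nonzero. By (F3), only finitely many pairs $(\theta_0',y')$ match $o_1,\dots,o_D$. This finite set does not depend on $U_t$ for $t\ge t_*$.

**4) Proof of (b).** Fix one of these pairs and a round $t\ge t_*$. Condition on everything before $U_t$. By (F1), almost surely the pair can match $\hat h_t$ only if $f'_t(\theta'_t,\cdot)\equiv f_t(\theta_t,\cdot)$. In that case Lemma A.2 shows that
$$(\langle\theta'_t,c\rangle-y'_i)^2-(\langle\theta_t,c\rangle-y_i)^2$$
is constant in $c$ for each $i\in B_t$. Comparing linear terms gives $y_i'\theta'_t=y_i\theta_t$.

The iterate $\theta_t$ is analytic in $(\theta_0,\omega)$ and equals $\theta_0$ at $\omega=0$, so it is almost surely nonzero. Hence there is a sign $\epsilon_t$ with $\theta'_t=\epsilon_t\theta_t$ and $y'=\epsilon_ty$ on $B_t$. The update then gives $\theta'_{t+1}=\epsilon_t\theta_{t+1}$. The sign is therefore the same in all rounds $t\ge t_*$. ∎

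### F. The Finite-Precision Separation (Theorem 5)

Let $Z$ be the matrix with rows $y_ix_i$, so that $ZZ^\top=I+\gamma^2yy^\top$. Let $r(t)=Z\theta_t$ be the vector of margins. Write $i_t$ for the sample of round $t$, and put $a_t=a(w_t)\in(1,2)$ and $\phi(z)=\log(1+e^{-z})$.

**Proof of (a).** Put $g=Zv_t$ and $i=i_t$. The ZOO step reads
$$r(t+1)=r(t)-\frac{\eta_0}{\mu}\Big[\phi\big(a_t(r_i(t)+\mu g_i)\big)-\phi\big(a_tr_i(t)\big)\Big]g.$$
Both reported losses depend on the server only through $r_i(t)$. The client's view is therefore a function, the same for all $y$, of its own randomness and the $T$ vectors $Z\theta_0,Zv_0,\dots,Zv_{T-2}$.

These vectors are i.i.d. $\mathcal N(0,I+\gamma^2yy^\top)$. The divergence of their joint law from the standard Gaussian law is
$$\tfrac T2\big(\gamma^2n-\log(1+\gamma^2n)\big)\le T\gamma^4n^2/4.$$
By Pinsker's inequality, the view is within $\gamma^2n\sqrt{T/8}\le\delta/2$ of a law that does not depend on $y$. The triangle inequality gives (a).

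**Proof of (b).** The FOO step reads
$$r_j(t+1)=r_j(t)+\lambda_t\big(\mathbf 1_{j=i_t}+\gamma^2y_jy_{i_t}\big),\qquad \lambda_t=\frac{\eta_0a_t}{1+e^{z_t}},\quad z_t=a_tr_{i_t}(t).$$
If rounds $t,t+1,t+2$ use the samples $i,j,i$ with $i\ne j$, then
$$r_i(t+2)-r_i(t)-(1+\gamma^2)\lambda_t=\gamma^2\lambda_{t+1}\,y_iy_j.\tag{8}$$
The eavesdropper reads $a_t$ from the embedding and $z_t=\phi^{-1}(h_t)$ from the loss. It can thus evaluate the left side, whose sign is $y_iy_j$.

*Bound the margins.* Put $\Lambda=\log(T/\delta)$. Each $r_i(0)$ is a centered Gaussian with variance at most 2. Since $T\ge6n$,
$$\mathbb P\big(\max_i|r_i(0)|>\Lambda\big)\le 2en\,e^{-\Lambda}\le\delta.$$
Assume that this event does not occur. In one round, a margin falls by at most $2\gamma^2\le1/T$ and rises by at most 4. A margin above $\Lambda$ rises by at most $4/T$, because its own step has $\lambda_t\le2e^{-\Lambda}$. Hence $|r_i(t)|\le\Lambda+8$ throughout. Set
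$$\kappa=\frac1{1+e^{2\Lambda+16}}\ge\tfrac12e^{-16}(\delta/T)^2.$$
The right side of (8) then has magnitude at least $\gamma^2\eta_0\kappa$.

*Bound the reading error.* Suppose $a_t$ and $h_t$ are read within $\varepsilon$. Clip them to the ranges given by $1\le a_t\le2$ and $|z_t|\le2\Lambda+16$. On this range $|\phi'|\ge\kappa$, so $z_t$ is known within $\varepsilon/\kappa$. Since $|z_t|\le1/\kappa$, both $r_{i_t}(t)$ and $\lambda_t$ are known within $2\varepsilon/\kappa$.

The left side of (8) is thus known within $8\varepsilon/\kappa$. Its sign is correct if $\varepsilon<\gamma^2\eta_0\kappa^2/8$. This holds for the stated tolerance when $c_0$ is small enough.

*Connect the samples.* Split the rounds into $N=\lfloor T/3\rfloor\ge n^2\log(2n/\delta)$ disjoint consecutive triples. Join $i$ and $j$ whenever a triple has the form $(i,j,i)$. A triple crosses a given cut with $k\le n/2$ samples on one side with probability $2k(n-k)/n^3\ge k/n^2$. The graph is therefore disconnected with probability at most
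$$\sum_{k\ge1}n^ke^{-Nk/n^2}\le\sum_{k\ge1}(\delta/2)^k\le\delta.$$
On a connected graph, one traversal recovers $\pm y$ from the products $y_iy_j$. The total failure probability is at most $2\delta$. ∎
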